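# When is robust response-guided dosing monotone?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust response-guided dosing selects doses against the worst dose-response distribution in an uncertainty set. For interval sets and ordered dose-response curves, optimal doses are known to rise with disease severity. We study arbitrary compact sets of distributions on finitely many decreasing convex curves. We prove that doses rise with severity, for all increasing convex disutilities, if the induced response distributions have a greatest element in the increasing convex order at every dose. We prove the converse when, on a dense set of doses, the curves take distinct values and no three share a slope. It follows that interval sets need no ordering assumption. It also follows that, with three or more such nondegenerate curves, monotonicity fails for some disutilities under every maximum likelihood set of positive radius, and under all small entropy and ellipsoidal sets of positive radius.

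**Keywords:** robust Markov decision processes; monotone policies; increasing convex order; medical treatment planning

## 1 Background and motivation

A physician who adapts doses to a patient's progress expects to give more drug when the disease is worse. Policies of this form are easy to explain and to audit, so it matters whether an optimization model will produce them. Kotas and Ghate [9] showed that their stochastic dynamic program (DP) for response-guided dosing (RGD) does, under convexity assumptions and a known probability mass function (pmf) for the dose-response parameter.

Sinha, Kotas, and Ghate [16] allowed this pmf to range over an uncertainty set, as in robust DP [7, 13]. Their main theorem states that optimal doses remain monotone under two further restrictions. The set must be an interval set, and the dose-response curves must be ordered by the parameter. They raised, but did not settle, the possibility that the result fails for entropy, maximum likelihood, and ellipsoidal sets.

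Their proof finds one pmf that is worst for all states and doses, and this idea has since appeared in more general settings. Bäuerle and Glauner [2, Lemma 6.2] show that a maximal element of the uncertainty set, in a suitable stochastic order, is an optimal choice for nature. Ren, Fu, and Marcus [14] use a similar reduction in optimal stopping. Aigner et al. [1] identify stochastically dominant pmfs in several sets, and point out that Wasserstein balls of finite order and sets with a fixed mean need not contain one. Mao, Wang, and Wu [11] study suprema of uncertainty sets in the increasing convex order. For our question, such reductions can supply sufficient conditions only. Exact conditions for monotone comparative statics have been found by Dziewulski and Quah [5], who rank sets of priors, and by Chen, Long, and Qi [4], who study parametrized constraint sets. Those results concern a set that moves with a parameter. In RGD the set is fixed, and the state acts through a convex cost-to-go function.

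We give an exact condition for RGD. Theorem 3.2 shows that doses are monotone for all increasing convex disutilities if, at each dose, one pmf is worst for every increasing convex function of the response. This pmf may change with the dose. The theorem also shows that the condition is necessary at every dose where the curves take distinct values and no three share a slope. Sufficiency extends the worst-pmf idea of [2, 16]. Necessity is the main contribution and, to our knowledge, has no earlier counterpart. It applies to each given uncertainty set together with each given dose-response function, and the set need not be smooth, polyhedral, or convex.

Section 4 draws the consequences. We remove the ordering assumption from the theorem of [16] and identify all sets for which this can be done. For responses that are decreasing and convex in the parameter, we prove monotonicity for Wasserstein balls and for interval sets with a known mean. We also answer the question about entropy, likelihood, and ellipsoidal sets in the negative. Section 5 solves an example in which the unique optimal dose falls strictly as the disease worsens.

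## 2 Review of the robust model

A treatment course has sessions $t=1,\dots,T$. In session $t$, the decision-maker observes the disease condition $x_t$, where larger values are worse, and chooses a dose $d_t\in D\triangleq[0,\bar d]$, with $\bar d>0$. The next condition is $x_t+f(d_t;\Theta_t)$, where $\Theta_t$ takes values in $\Omega\triangleq\{\theta_1,\dots,\theta_n\}$. The $\theta_i$ may be vectors unless stated otherwise. We write $f_i(d)\triangleq f(d;\theta_i)$ and $f(d)\triangleq(f_1(d),\dots,f_n(d))$.

The condition $x_t$ lies in a compact interval $X_t$ of positive length, and $X_{t+1}$ contains $x+f_i(d)$ for all $x\in X_t$, $d\in D$, and $i$. We let the interval depend on $t$ because no single compact interval is invariant under a nonzero shift. Each dose incurs a disutility $c(d_t)$, and the final condition incurs $h(x_{T+1})$. Adding a constant to either function changes no optimal dose, so we do not require them to be nonnegative. The words "increasing" and "decreasing" are used in the weak sense.

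**Assumption 2.1 (Dose-response).** *Each $f_i$ is continuous, decreasing, and convex on $D$.*

**Assumption 2.2 (Disutilities).** *The functions $c$ and $h$ are continuous, increasing, and convex.*

The pmf of $\Theta_t$ belongs to a nonempty compact subset $\mathcal P$ of the probability simplex $\Delta\subset\mathbb R^n$. For $z\in\mathbb R^n$ and $p\in\mathcal P$, define

$$\rho(z)\triangleq\max_{p'\in\mathcal P}p'\cdot z,\qquad N(p)\triangleq\{z\in\mathbb R^n: p\cdot z=\rho(z)\}.$$

Thus $N(p)$ consists of the cost vectors for which $p$ is a worst-case pmf. Let $\mathbf 1$ be the vector of ones. The function $\rho$ is convex and increasing, and $\rho(z+\beta\mathbf 1)=\rho(z)+\beta$. The set $N(p)$ is a closed convex cone containing $\pm\mathbf 1$.

Scalar functions act on vectors componentwise, $\circ$ is the componentwise product, and $|\cdot|$ is the Euclidean norm. The robust Bellman equations are

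$$J_t(x)=\min_{d\in D}\{c(d)+G_t(x,d)\},\qquad G_t(x,d)\triangleq\rho\big(J_{t+1}(x\mathbf 1+f(d))\big),\tag{1}$$

with $J_{T+1}=h$. An *interval set* is a nonempty set of the form $\{p\in\Delta:p^L\le p\le p^H\}$, where $0\le p^L\le p^H$. The earlier theorem uses one more assumption.

**Assumption 2.3 (Ordered curves).** *For every $d\in D$, $f_1(d)\ge\dots\ge f_n(d)$.*

**Theorem 2.4 (Theorem 3.2 in [16]).** *If $\mathcal P$ is an interval set and Assumptions 2.1–2.3 hold, then every session has an optimal dose that is increasing in the disease condition.*

## 3 A characterization of monotone dosing

We now drop both the interval structure and Assumption 2.3.

**Definition 3.1.** *A pmf $p\in\mathcal P$ is a **universal worst case** at dose $d$ if $\varphi(f(d))\in N(p)$ for every increasing convex $\varphi:\mathbb R\to\mathbb R$. A dose $d\in(0,\bar d)$ is **regular** if $f$ is differentiable at $d$, the values $f_i(d)$ are distinct, and no three of the slopes $f_i'(d)$ are equal.*

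In the language of stochastic orders [15], a universal worst case makes $f(d;\Theta)$ greatest in the increasing convex order.

Regularity is a mild requirement. Suppose the curves are analytic on $(0,\bar d)$, no two coincide, and no three differ from each other only by constants. Then the irregular interior doses are isolated. For the linear response $-\theta d$ and the inverse-power response $-k\log(d+\theta)$, with $k>0$ and distinct positive $\theta_i$, every interior dose is regular.

A *reversal* is a pair of conditions $x<x'$ in one session such that every optimal dose at $x$ is strictly larger than every optimal dose at $x'$.

**Theorem 3.2.** *Let $\mathcal P\subseteq\Delta$ be nonempty and compact, and suppose Assumption 2.1 holds. Consider the following statements.*

*(i) There is a universal worst case at every dose.*

*(ii) At every dose $d$, the vectors $k_j(d)\triangleq(f(d)-f_j(d)\mathbf 1)^+$ satisfy*

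$$\rho\Big(\sum_{j=1}^n k_j(d)\Big)=\sum_{j=1}^n\rho(k_j(d)).\tag{2}$$

*(iii) For every $T$, all intervals $X_t$, and all $c,h$ satisfying Assumption 2.2, the smallest and the largest optimal doses are increasing in the disease condition in every session.*

*(iv) For $T=1$ and some interval $X_1$, no reversal occurs for any $c(d)=\gamma d$ with $\gamma>0$ and any increasing, convex, piecewise linear $h$.*

*Then (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). Moreover, (iv) implies that there is a universal worst case at every regular dose. If the regular doses are dense in $D$, all four statements are equivalent.*

**Proof of Theorem 3.2:** It is immediate that (iii) implies (iv). Claims 1–3 prove the other forward implications, and Claims 4–8 prove the converse.

A function $G(x,d)$ has *decreasing differences* if $G(x',d')-G(x',d)\le G(x,d')-G(x,d)$ whenever $x<x'$ and $d<d'$. A continuous convex function on $D$ is absolutely continuous, and is differentiable outside a countable set. So if $G$ is continuous and convex in $d$, it has decreasing differences provided that

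$$\partial_dG(x',d)\le\partial_dG(x,d)\tag{3}$$

for all $x<x'$ and all interior $d$ at which both derivatives exist.

**Claim 1:** A pmf $p\in\mathcal P$ is a universal worst case at $d$ if and only if $k_j(d)\in N(p)$ for all $j$. Such a pmf exists if and only if (2) holds at $d$. The doses with this property form a closed set.

**Proof of Claim 1:** Each $k_j(d)$ is an increasing convex function of $f(d)$. Conversely, let $\varphi$ be increasing and convex on any interval containing the $f_i(d)$. Linear interpolation of $\varphi$ at these points gives

$$\varphi(f(d))=\beta_0\mathbf 1+\sum_j\beta_jk_j(d),\qquad\beta_1,\dots,\beta_n\ge0.$$

This vector lies in $N(p)$ if all $k_j(d)$ do, which proves the first statement.

If all $k_j(d)$ lie in $N(p)$, then (2) holds. If (2) holds, choose $p\in\mathcal P$ that maximizes $p\cdot\sum_jk_j(d)$. The inequalities $p\cdot k_j(d)\le\rho(k_j(d))$ then sum to an equality, so each is an equality. Finally, both sides of (2) are continuous in $d$.
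**End of Proof of Claim 1.**

**Claim 2:** For any $\mathcal P$, each $J_t$ is continuous, increasing, and convex. Each $G_t$ is continuous, jointly convex, increasing in $x$, and decreasing in $d$.

**Proof of Claim 2:** We use backward induction from $J_{T+1}=h$, as in [9, 16]. If $J_{t+1}$ has the stated properties, then each $J_{t+1}(x+f_i(d))$ has the properties stated for $G_t$. Nonnegative combinations preserve them, and so does maximization over the compact set $\mathcal P$. Adding $c$ and minimizing over the compact interval $D$ yields a continuous, increasing, convex $J_t$.
**End of Proof of Claim 2.**

**Claim 3:** Statement (i) implies (iii).

**Proof of Claim 3:** Fix $x<x'$ and an interior dose $d$ at which $G_t(x,\cdot)$ and $G_t(x',\cdot)$ are differentiable. Let $p$ be a universal worst case at $d$, and put

$$L(y,e)\triangleq p\cdot J_{t+1}(y\mathbf 1+f(e)).$$

For $y\in\{x,x'\}$, the convex function $L(y,\cdot)$ lies below $G_t(y,\cdot)$. The two agree at $d$, by Claim 2 and the proof of Claim 1. Every subgradient of $L(y,\cdot)$ at $d$ is therefore a subgradient of $G_t(y,\cdot)$. It follows that $L(y,\cdot)$ is differentiable at $d$, with derivative $\partial_dG_t(y,d)$.

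For $e>d$ we have $f(e)\le f(d)$, so convexity of $J_{t+1}$ gives

$$L(x',e)-L(x',d)\le L(x,e)-L(x,d).$$

Dividing by $e-d$ and letting $e\downarrow d$ proves (3). Thus $Q\triangleq c+G_t$ has decreasing differences.

The last step is standard [17]. If $e$ is optimal at $x$, $e'$ is optimal at $x'$, and $e'<e$, then

$$0\le Q(x',e)-Q(x',e')\le Q(x,e)-Q(x,e')\le0.$$

Both doses are then optimal at both conditions. Hence the smallest and largest optimal doses are increasing.
**End of Proof of Claim 3.**

For the rest of the proof, assume (iv). By translating $X_1$ and $h$, we may assume that $0$ is interior to $X_1$. Fix a regular dose $d_0$, and set

$$u\triangleq f(d_0),\qquad w\triangleq-f'(d_0),\qquad W\triangleq\operatorname{diag}(w).$$

We first convert (iv) into a local inequality for $\rho$. We then use this inequality to show that a pmf which is worst for the exponential function stays worst as that function is deformed into a hinge.

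**Claim 4:** For every increasing, convex, piecewise linear $h$, the function $G(x,d)=\rho(h(x\mathbf 1+f(d)))$ has decreasing differences on $X_1\times D$.

**Proof of Claim 4:** Suppose (3) fails at some $x<x'$ and $d$. Both derivatives are nonpositive, so we can choose $\gamma$ with

$$0\le-\partial_dG(x',d)<\gamma<-\partial_dG(x,d).$$

Take $\gamma$ as the unit cost of dose. The convex objective in (1) has a negative derivative at $d$ in condition $x$, and a positive derivative at $d$ in condition $x'$. All optimal doses at $x$ thus exceed $d$, and all optimal doses at $x'$ are below $d$. This is a reversal, contrary to (iv).
**End of Proof of Claim 4.**

In Claims 5–7, $\varphi:\mathbb R\to\mathbb R$ is any increasing, strictly convex, continuously differentiable function. Put $z^*\triangleq\varphi(u)$ and $v^*\triangleq\varphi'(u)$. Since the $u_i$ are distinct, the entries of $v^*$ are positive and distinct, and

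$$z_i^*>z_j^*+v_j^*(u_i-u_j)\quad\text{for }i\ne j.\tag{4}$$

Let $\rho_\epsilon$ be the convolution of $\rho$ with a smooth probability density supported in the ball of radius $\epsilon$ about the origin. It is smooth and convex, and it converges pointwise to $\rho$ as $\epsilon\downarrow0$.

**Claim 5:** There is an $r>0$ such that, whenever $0<\epsilon<r$ and $|z-z^*|<r$, the Hessian $\nabla^2\rho_\epsilon(z)$ belongs to the closed cone

$$\mathcal H\triangleq\{H\text{ symmetric}:\ H\succeq0,\ H\mathbf 1=0,\ v^\top HWv\ge0\text{ for all }|v-v^*|<r\}.$$

**Proof of Claim 5:** For vectors $z$ and $v$, define

$$h_{z,v}(y)\triangleq\max_j\{z_j+v_j(y-u_j)\}.$$

By (4) and continuity, we can choose $r>0$ with the following property. Whenever $|z-z^*|<2r$, $|v-v^*|<r$, $|x|<r$, and $|d-d_0|<r$, we have $(x,d)\in X_1\times D$ and $v>0$, and for each $i$ the maximum defining $h_{z,v}(x+f_i(d))$ is attained at $j=i$.

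Claim 4, applied to $h_{z,v}$, now shows that

$$(x,d)\mapsto\rho\big(z+xv+v\circ(f(d)-u)\big)\tag{5}$$

has decreasing differences on the square $|x|<r$, $|d-d_0|<r$. The square does not depend on $z$. We may therefore average over $z$ and replace $\rho$ by $\rho_\epsilon$ in (5), provided that $|z-z^*|<r$ and $\epsilon<r$.

Differentiating in $x$ at $0$ shows that

$$d\mapsto v\cdot\nabla\rho_\epsilon\big(z+v\circ(f(d)-u)\big)$$

is decreasing near $d_0$. Its derivative at $d_0$ is $-v^\top HWv$, where $H=\nabla^2\rho_\epsilon(z)$. Hence $v^\top HWv\ge0$. Convexity gives $H\succeq0$, and the identity $\rho_\epsilon(z+\beta\mathbf 1)=\rho_\epsilon(z)+\beta$ gives $H\mathbf 1=0$.
**End of Proof of Claim 5.**

**Claim 6:** There is an $\eta>0$ such that

$$\rho(y+sa)+\rho(y+sb)\le\rho(y)+\rho(y+sa+sb)\tag{6}$$

whenever $s>0$, $|a-v^*|\le\eta$, $|b-v^*|\le\eta$, and the four arguments lie in the open ball of radius $r$ about $z^*$.

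**Proof of Claim 6:** We first show that $v^{*\top}Hv^*>0$ for every nonzero $H\in\mathcal H$. Suppose $H\in\mathcal H$ and $v^{*\top}Hv^*=0$. Then $Hv^*=0$, because $H\succeq0$.

Let $S\triangleq HW+WH$. The quadratic form $v^\top Sv=2v^\top HWv$ is nonnegative near $v^*$ and vanishes at $v^*$. It therefore has a local minimum there, which forces $S\succeq0$.

Now take any $\xi\in\ker H$. Then $\xi^\top S\xi=0$, so $S\xi=0$, and hence $HW\xi=0$. Thus $\ker H$ is invariant under $W$, and so under every polynomial in $W$.

Let $B\subseteq\{1,\dots,n\}$ be a level set of $w$, with indicator vector $\mathbf 1_B$. By Lagrange interpolation, $\operatorname{diag}(\mathbf 1_B)$ is a polynomial in $W$. Since $\ker H$ contains $\mathbf 1$ and $v^*$, it contains $\mathbf 1_B$ and $\mathbf 1_B\circ v^*$. By regularity, $B$ has at most two elements, and the entries of $v^*$ are distinct. These two vectors therefore span all vectors supported on $B$. This holds for every $B$, so $H=0$.

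The set $\{H\in\mathcal H:\operatorname{tr}H=1\}$ is compact, and $v^{*\top}Hv^*$ is positive on it. By uniform continuity and scaling, there is an $\eta>0$ such that $a^\top Hb\ge0$ for all $H\in\mathcal H$ and all $a,b$ within $\eta$ of $v^*$. If $\mathcal H=\{0\}$, any $\eta$ will do. Note that $\eta$ does not depend on $\epsilon$.

With $\rho_\epsilon$ in place of $\rho$, the right side of (6) minus the left side equals

$$\int_0^s\!\!\int_0^s a^\top\nabla^2\rho_\epsilon(y+\alpha a+\beta b)\,b\;d\alpha\,d\beta.$$

The ball is convex, so Claim 5 makes the integrand nonnegative. Letting $\epsilon\downarrow0$ proves (6).
**End of Proof of Claim 6.**

**Claim 7:** Let $p\in\mathcal P$, and suppose that $z(x)\triangleq\varphi(x\mathbf 1+u)$ lies in $N(p)$ for every $x\in\mathbb R$. Then every $z(x)$ lies in the interior of $N(p)$.

**Proof of Claim 7:** Replacing $\varphi$ by $\varphi(x+\cdot)$, it suffices to treat $z(0)=z^*$. Since $z'(0)=v^*$, all small $s>0$ satisfy

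$$|z(s)-z^*-sv^*|\le s\eta/2,\qquad|z(-s)-z^*+sv^*|\le s\eta/2.$$

Take any $\xi$ with $|\xi-z^*|\le s\eta/2$, and set

$$a\triangleq\frac{\xi-z(-s)}{s},\qquad b\triangleq\frac{z(s)-\xi}{s},\qquad\xi'\triangleq z(-s)+sb.$$

Both $a$ and $b$ are within $\eta$ of $v^*$. Fix $s$ so small that, for every such $\xi$, the points $z(-s),\xi,\xi',z(s)$ are at distance less than $r$ from $z^*$.

The function $g(z)\triangleq\rho(z)-p\cdot z$ is nonnegative and vanishes exactly on $N(p)$. It differs from $\rho$ by a linear function, so it also satisfies (6). Taking $y=z(-s)$ gives

$$g(\xi)+g(\xi')\le g(z(-s))+g(z(s))=0.$$

Hence $g(\xi)=0$, and $N(p)$ contains a ball about $z^*$.
**End of Proof of Claim 7.**

**Claim 8:** There is a universal worst case at $d_0$.

**Proof of Claim 8:** Choose $p\in\mathcal P$ with $e^u\in N(p)$. Since $N(p)$ is a cone, it contains $e^{x\mathbf 1+u}=e^xe^u$ for every $x$. By Claim 7, $e^u$ is interior to $N(p)$.

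Let $\psi:\mathbb R\to\mathbb R$ be increasing, convex, and continuously differentiable. Suppose that $\psi$ is zero on a left half-line and affine on a right half-line. For $\lambda\ge0$, put $\varphi_\lambda\triangleq\exp+\lambda\psi$, and define

$$I\triangleq\{\lambda\ge0:\ \varphi_\lambda(x\mathbf 1+u)\in N(p)\text{ for all }x\in\mathbb R\}.$$

This set contains $0$, and it is closed because $N(p)$ is closed. We show that it is also open in $[0,\infty)$.

Fix $\lambda_0\in I$. As $x\to\pm\infty$,

$$e^{-x}\varphi_\lambda(x\mathbf 1+u)=e^u+\lambda e^{-x}\psi(x\mathbf 1+u)\longrightarrow e^u,$$

uniformly over $0\le\lambda\le\lambda_0+1$. Since $e^u$ is interior to the cone $N(p)$, there is an $M$ such that $\varphi_\lambda(x\mathbf 1+u)\in N(p)$ for all $|x|>M$ and all these $\lambda$.

By Claim 7, the compact arc $\{\varphi_{\lambda_0}(x\mathbf 1+u):|x|\le M\}$ lies in the interior of $N(p)$. It therefore stays in $N(p)$ when $\lambda_0$ is replaced by any sufficiently close $\lambda$. Thus $I$ is open, and connectedness gives $I=[0,\infty)$.

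It follows that $\lambda^{-1}e^u+\psi(u)\in N(p)$ for every $\lambda>0$, and so $\psi(u)\in N(p)$. Each hinge $(y-u_j)^+$ is a pointwise limit of such functions $\psi$, obtained by rounding its corner with a parabola. Therefore every $k_j(d_0)$ lies in $N(p)$, and Claim 1 applies.
**End of Proof of Claim 8.**

If the regular doses are dense, Claim 8 and the closedness in Claim 1 give (i).
**End of Proof of Theorem 3.2.**

The theorem also has a computational meaning. Condition (2) can be tested at a dose by maximizing $n+1$ linear functions over $\mathcal P$. When it holds, a maximizer for its left side solves the inner problem in (1) at that dose, for all states and sessions. So when regular doses are dense, monotonicity is guaranteed exactly when the robust DP reduces in this way to a nominal DP with a dose-dependent pmf.

## 4 Monotonicity for specific uncertainty sets

We call the pair $(\mathcal P,f)$ *monotone* if statement (iii) of Theorem 3.2 holds. We first determine the sets that work for every dose-response function. Given an ordering of $\Omega$, call $p\in\mathcal P$ *greedy* for it if $p$ maximizes over $\mathcal P$ the probability of the first $k$ elements, simultaneously for all $k$.

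**Corollary 4.1.** *Let $\mathcal P\subseteq\Delta$ be nonempty and compact.*

*(a) The pair $(\mathcal P,f)$ is monotone for every $f$ satisfying Assumptions 2.1 and 2.3 if and only if $\mathcal P$ has a greedy pmf for the ordering $\theta_1,\dots,\theta_n$.*

*(b) The pair is monotone for every $f$ satisfying Assumption 2.1 if and only if $\mathcal P$ has a greedy pmf for every ordering.*

*(c) Every interval set satisfies the condition in (b). Thus Theorem 2.4 holds without Assumption 2.3.*

**Proof of Corollary 4.1:** Let $C\triangleq\{z:z_1\ge\dots\ge z_n\}$. This cone is generated by $\pm\mathbf 1$ and the indicators of the sets $\{1,\dots,k\}$. So $p$ is greedy for $\theta_1,\dots,\theta_n$ exactly when $C\subseteq N(p)$. Such a $p$ is a universal worst case at each dose with $f(d)\in C$. This proves sufficiency in (a). For (b), use at each dose an ordering that sorts $f(d)$.

For necessity in (a), take $z$ interior to $C$. After adding a multiple of $\mathbf 1$, we can write $z=e^u$. Set

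$$f_i(d)=u_i-\epsilon(n+1-i)d,$$

with $\epsilon>0$ so small that the curves stay strictly ordered on $D$. All interior doses are regular, so Theorem 3.2 provides a universal worst case $p$ at $d=0$.

The chord slopes between consecutive points $(u_i,e^{u_i})$ are positive and strictly ordered. Every vector near $e^u$ therefore equals $\varphi(u)$ for some increasing convex $\varphi$. Hence, near each interior point of $C$, the function $\rho$ equals $z\mapsto p\cdot z$ for some $p\in\mathcal P$. The interior of $C$ is connected, so one $p$ serves throughout it. By continuity, $C\subseteq N(p)$. Relabeling $\Omega$ gives necessity in (b).

For (c), fix an ordering and label $\Omega$ accordingly. As in [16], start from $p^L$ and assign the remaining mass in that order, up to the bounds $p^H$. The first $k$ elements then have probability

$$\min\Big\{\sum_{i\le k}p_i^H,\ 1-\sum_{i>k}p_i^L\Big\},$$

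which no pmf in the interval set can exceed.
**End of Proof of Corollary 4.1.**

By the results of Edmonds [6] and Lovász [10], the condition in (b) says that the convex hull of $\mathcal P$ is the base polytope of a submodular set function.

Part (c) is useful when several parameters are uncertain. For the Emax response $-Ed/(K+d)$, the curves with $(E,K)=(1,1)$ and $(2,4)$ cross at $d=2$. If $\bar d>2$, no labeling satisfies Assumption 2.3, but optimal doses are still monotone.

For a given $f$, more sets qualify. Suppose that $\theta_1<\dots<\theta_n$ are real. We say that $f$ is *convex in the parameter* if, for each $d$, the linear interpolant of $f(d;\cdot)$ on $\Omega$ is convex. The linear and inverse-power responses have this property and also satisfy Assumption 2.3.

**Corollary 4.2.** *Suppose Assumption 2.1 holds and $f$ is convex in the parameter. Then $(\mathcal P,f)$ is monotone in each of the following cases.*

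*(a) $\mathcal P$ is a nonempty intersection of an interval set with a mean constraint $\sum_ip_i\theta_i=\mu$.*

*(b) Assumption 2.3 holds, and $\mathcal P$ is the 1-Wasserstein ball in $\Delta$ of any radius $\delta\ge0$ about a pmf $q$, with transport cost $|\theta_i-\theta_j|$.*

**Proof of Corollary 4.2:** Fix a dose $d$ and an increasing convex $\varphi$, and let $z=\varphi(f(d))$. Then $z_i=\zeta(\theta_i)$ for some convex $\zeta:\mathbb R\to\mathbb R$. In each case we construct a pmf $p^*$, independent of $\zeta$, with $z\in N(p^*)$. Theorem 3.2 then applies.

For (a), we use the classical sign-change argument [8]. Let $p^*$ maximize $\sum_ip_i\theta_i^2$ over $\mathcal P$. Linear programming duality gives an affine function $\ell$ such that $p_i^*=p_i^H$ when $\theta_i^2>\ell(\theta_i)$, and $p_i^*=p_i^L$ when $\theta_i^2<\ell(\theta_i)$.

If $\theta^2-\ell(\theta)$ has two real roots, let $\ell_1$ be the affine function agreeing with $\zeta$ at both. If it has one, let $\ell_1$ support $\zeta$ at that root. If it has none, let $\ell_1$ be any supporting line of $\zeta$. In all three cases, convexity gives

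$$(p_i^*-p_i)\big(z_i-\ell_1(\theta_i)\big)\ge0\quad\text{for all }p\in\mathcal P\text{ and all }i.$$

The pmfs $p^*$ and $p$ have the same mean, so summing over $i$ gives $p^*\cdot z\ge p\cdot z$.

For (b), note that $z_1\ge\dots\ge z_n$. If $\delta\ge\sum_jq_j(\theta_j-\theta_1)$, take $p^*$ to be the point mass at $\theta_1$. Otherwise, let $m\ge2$ be the smallest index with $\sum_{j\le m}q_j(\theta_j-\theta_1)>\delta$. Form $p^*$ from $q$ by moving to $\theta_1$ all mass on $\theta_2,\dots,\theta_{m-1}$, and enough mass from $\theta_m$ to make the transport cost $\delta$.

Put $\lambda\triangleq(z_1-z_m)/(\theta_m-\theta_1)\ge0$. Coupling any $p\in\mathcal P$ optimally with $q$ gives the usual dual bound [12]

$$p\cdot z\le\lambda\delta+\sum_jq_j\max_i\{z_i-\lambda|\theta_i-\theta_j|\}.\tag{7}$$

In the inner maximum, no $i>j$ improves on $i=j$. For $i\le j$, the expression is convex in $\theta_i$, so the maximum is attained at $i=1$ or $i=j$. The ratio $(z_1-z_j)/(\theta_j-\theta_1)$ decreases in $j$. Hence $i=1$ is optimal for $j\le m$, and $i=j$ is optimal for $j\ge m$. The transport plan defining $p^*$ uses only these choices and costs exactly $\delta$. The right side of (7) therefore equals $p^*\cdot z$.
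**End of Proof of Corollary 4.2.**

These sets generally have no greedy pmf, so a reduction based on the usual stochastic order does not cover them. In (a), a greedy pmf would be stochastically comparable to every member of $\mathcal P$ and have the same mean, which forces $\mathcal P$ to be a singleton. In (b), take $n\ge3$, $q>0$, and small $\delta>0$. Maximizing $p_1$ then spends the whole budget on moving mass from $\theta_2$ to $\theta_1$, and leaves $p_1+p_2$ below its maximum.

We next turn to the three families left open in [16].

**Corollary 4.3.** *Suppose $n\ge3$, Assumption 2.1 holds, and there is a regular dose $d_0$. Label $\Omega$ so that $f_1(d_0)$ is the largest response at $d_0$. Let $q$ be a strictly positive pmf, let $\delta>0$, and let $\mathcal P=\{p\in\Delta:\Phi(p)\le\delta\}$ be one of the following sets.*

*(a) Maximum likelihood: $\Phi(p)=\sum_iq_i\log(q_i/p_i)$, with any $\delta>0$.*

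*(b) Relative entropy: $\Phi(p)=\sum_ip_i\log(p_i/q_i)$, with $\delta<-\log q_1$.*

*(c) Ellipsoidal: $\Phi(p)=(p-q)^\top A(p-q)$, with $A$ positive definite and $\delta$ so small that all members of $\mathcal P$ are strictly positive.*

*Then, for every $T$ and every $X_T$, there are a linear $c$ and a piecewise linear $h$ that satisfy Assumption 2.2 and produce a reversal in session $T$.*

**Proof of Corollary 4.3:** Session $T$ is a one-session problem. By Theorem 3.2, it suffices to rule out a universal worst case at $d_0$. Suppose $p$ is one, and let $u=f(d_0)$.

Since $\Phi(q)=0<\delta$, Slater's condition holds [3, Chapter 5]. For every $z\in N(p)$, there is thus a $\lambda\ge0$ such that $p$ maximizes $p'\cdot z-\lambda\Phi(p')$ over the pmfs $p'$ with $\Phi(p')<\infty$.

The pmf $p$ is strictly positive. This is immediate in (a) and (c). In (b), take $z=u$. If $\lambda=0$, then $p$ is the point mass at $\theta_1$, which is infeasible because $\delta<-\log q_1$. So $\lambda>0$, and $p_i$ is proportional to $q_ie^{u_i/\lambda}$.

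The first-order condition at $p$ now gives

$$N(p)\subseteq\operatorname{span}\{\mathbf 1,\nabla\Phi(p)\}.\tag{8}$$

But $N(p)$ contains $\mathbf 1$, $u$, and $e^u$. These vectors are linearly independent, because a strictly convex function cannot agree with an affine one at three distinct points. This contradicts (8).
**End of Proof of Corollary 4.3.**

Under Assumption 2.3, the threshold in (b) is exact. For $\delta\ge-\log q_1$, the point mass at $\theta_1$ is feasible and is a universal worst case at every dose.

The slope restriction in Definition 3.1 cannot be relaxed to allow three equal slopes. Take $n=3$ and parallel curves $f_i(d)=u_i+f_0(d)$, with distinct $u_i$ and a decreasing convex $f_0$. Then $G_t(x,d)$ is a convex function of $x+f_0(d)$, so it has decreasing differences for every $\mathcal P$. Yet the preceding proof shows that a small ellipsoid has no universal worst case.

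## 5 Numerical results

We illustrate a reversal with an instance that can be solved exactly. Let $T=1$, $\Omega=\{1,2,3\}$, $f(d;\theta)=-\theta d$, $D=[0,8]$, and $X_1=[17,18.75]$. Take

$$c(d)=4.3\,d,\qquad h(y)=\max\{y,\ 2y-3,\ 5y-33\},$$

and the ellipsoidal set

$$\mathcal P=\Big\{p\in\Delta:\sum_i(p_i-1/3)^2\le7/150\Big\}.$$

Assumptions 2.1–2.3 all hold, so only the uncertainty set departs from Theorem 2.4.

The pmf $p^\circ=(0.5,0.3,0.2)$ is on the boundary of $\mathcal P$, and $N(p^\circ)=\{\beta\mathbf 1+\lambda(3,1,0):\beta\in\mathbb R,\ \lambda\ge0\}$. Using one piece of $h$ in each component gives

$$h(x\mathbf 1+f(d))\ge z\triangleq\big(5(x-d)-33,\ \ 2(x-2d)-3,\ \ x-3d\big).$$

Consequently,

$$c(d)+G_1(x,d)\ge4.3\,d+p^\circ\cdot z=3.3\,x-17.4.\tag{9}$$

Because $p^\circ$ is strictly positive, equality holds exactly when $h(x\mathbf 1+f(d))=z$ and $z\in N(p^\circ)$. The second requirement forces $z_1-z_2=2(z_2-z_3)$, which reduces to $d=24-x$.

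At this dose, and for $x\in X_1$, we have $z_2-z_3=2x-27>0$. We also have $x-d\ge10$, $3\le x-2d\le10$, and $x-3d\le3$, so the chosen pieces of $h$ are active. Equality thus holds in (9), and the unique optimal dose is

$$d^*(x)=24-x.$$

It falls from $7$ to $5.25$ as the disease condition worsens from $17$ to $18.75$.

The same policy is uniquely optimal under every set in Corollary 4.3 after a change in the unit cost of dose. Let $p^\circ$ be the worst-case pmf for $(3,1,0)$, and take $c(d)=(5p_1^\circ+4p_2^\circ+3p_3^\circ)d$. The lower bound in (9) is again independent of $d$, and the argument for (8) again forces $d=24-x$. In contrast, Corollaries 4.1 and 4.2 show that the same $f$ and $h$ give increasing optimal doses under every interval set and every 1-Wasserstein ball.

Our necessity result concerns a guarantee over all increasing convex disutilities, and a particular disutility can give monotone doses even when (2) fails. For example, if $T=1$ and $h=\exp$, then $G_1(x,d)=e^x\rho(e^{f(d)})$ has decreasing differences for every $\mathcal P$. Exact conditions for a fixed disutility over several sessions, or for dose-response functions with three or more parallel curves, remain to be found. We have also not addressed the dependence of optimal doses on the size of the uncertainty set, which is the subject of the second theorem in [16].
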